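# Water-Filling Without the Oracle: The Exact Value of a Sampling Round in Self-Consistency

Claude

*Autonomous unpublished manuscript*

## Abstract

Water-filling distributes self-consistency votes across questions using margins that no deployed system knows. We determine how many rounds of sampling can replace that knowledge. Suppose answer laws have a positive continuous density and the mean budget is $B$. The best $r$-round rule misses the modal answer with probability asymptotic to an explicit constant times $B^{-(1-2^{-r})}$, and it divides the budget among rounds in the ratio $1:2:4:\cdots$. With two rounds, it spends one third on the pilot and sizes the second batch in proportion to $e^{-Z^2/3}$, where $Z$ is the pilot's standardized lead. Plugging the pilot's margin into the water-filling formula instead leaves error at least of order $(B\log B)^{-1/2}$, for every pilot size and water level. The best oracle allocation attains order $1/B$. Matching it requires $\log_2\log B-O(1)$ rounds, and $\log_2\log B+O(1)$ rounds strictly beat it. Parallel results hold for a loss that tracks the labeled error of a calibrated generator.

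## 1 Introduction

Self-consistency samples several reasoning traces and returns their most frequent answer [2]. Questions differ widely in how many votes they need, so a fixed average budget is best spent unevenly. Li and Long [1, Thm. E.1] find the ideal split for an exponential error surrogate: a *water-filling* schedule that funds contestable questions and spends little on decisive ones and near-ties. The schedule requires each question's margin. To deploy it, they estimate the margin from a pilot batch and plug it in [1, Rem. E.2]. In their experiment this gains slightly over uniform voting at budget 9 and loses at budget 5.

The difficulty is that margins can be learned only by looking at votes. Traces within a batch run in parallel, but each look adds a round of latency. This raises our central question: *how many rounds of sampling is the oracle's knowledge worth, and what is the best use of fewer?*

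We answer both parts as the budget grows. The risk comes from near-ties, whose margins an early batch cannot resolve. What the batch does reveal is how plausible a tie remains, and the optimal next batch is a power of that plausibility.

**Contributions.**

(i) *An exact law for every number of rounds (Section 3):* the optimal risk, with its leading constant, over all rules with data-dependent batch sizes and for any fixed number of answers.

(ii) *The value of the oracle (Section 4):* a lower bound uniform in the number of rounds, and a rule that beats every oracle allocation. They place the break-even point at $\log_2\log B+O(1)$ rounds.

(iii) *Limits of two standard designs (Section 5):* plug-in water-filling loses a power of $B$, and batch sizes fixed in advance lose an unbounded factor.

## 2 Setup: populations, rounds, and risk

**Definition 1 (Population).** Fix $m\ge2$. A question is an answer law $p$ on $\{1,\dots,m\}$, drawn from a density $f$ that is continuous and strictly positive on the closed simplex. Given $p$, votes are i.i.d. from $p$. The *gap* of answer $a$ is
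$$d(p,a)=\sqrt2\,\bigl(\sqrt{p_{\max}}-\sqrt{p_a}\bigr).$$
The *margin* $\mu(p)$ is the gap of the runner-up. The *tie density* is $\rho=\lim_{t\downarrow0}\mathbb P\{\mu\le t\}/(2t)$.

Appendix B shows that $\rho$ exists and lies in $(0,\infty)$. The Bhattacharyya exponent of [1] is $s=-\log(1-\mu^2/2)$. Logarithms are natural unless marked.

After $n$ votes, the *leader* is the plurality answer, with ties broken uniformly. The *score* is $Z_n=\sqrt2(\sqrt{c_{(1)}}-\sqrt{c_{(2)}})$, where $c_{(1)}\ge c_{(2)}$ are the two largest counts.

**Definition 2 (Rules and oracles).** An *$r$-round rule* chooses $N_1\ge1$. After seeing the first $N_k$ votes, it chooses a finite total $N_{k+1}\ge N_k$. It outputs an answer after $\tau=N_r$ votes. It may randomize and may know $f$, but it does not see $p$. An *oracle allocation* sees $p$, draws $\tau=b(p)\ge1$ votes, and outputs the leader.

**Definition 3 (Risk).** For $\gamma\in\{1,2\}$, a modal output has loss $0$ and any other output $a$ has loss $d(p,a)^{\gamma-1}$. Let $\mathcal E_r(B)$ and $\mathcal E_{\rm or}(B)$ be the infima of the expected loss over $r$-round rules and over oracle allocations, subject to $\mathbb E\tau\le B$.

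For $\gamma=1$, the risk is the probability of missing the mode. When modes are correct, this is the labeled error, and water-filling is one of the oracle allocations.

The case $\gamma=2$ describes a calibrated generator, whose true answer is itself distributed as $p$. Its labeled error exceeds that of infinite voting by $\mathbb E[p_{\max}-p_{\rm output}]$. This excess lies between $(2m)^{-1/2}$ and $1$ times the risk.

## 3 One law for every number of rounds

Put
$$\theta_r=1-2^{-r},\qquad a_j=\frac{1+\gamma\theta_{j-1}}{1+\gamma\theta_j}.$$
Let $\kappa_1=\sqrt{2/\pi}$ for $\gamma=1$ and $\kappa_1=1/2$ for $\gamma=2$. For $r\ge2$, define
$$\kappa_r=\kappa_{r-1}\,\bigl[2\pi(2^r-1)\bigr]^{\gamma2^{-r}}\Bigl(\frac{\theta_r}{\theta_{r-1}}\Bigr)^{\gamma\theta_{r-1}}a_{r-1}^{-(1+\gamma\theta_{r-1})/2}.\tag{1}$$

**Theorem 1 (Optimal risk with $r$ rounds).** *For every fixed $r\ge1$, as $B\to\infty$,*
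$$\mathcal E_r(B)\sim\kappa_r\,\rho^{\,1+\gamma\theta_{r-1}}\,B^{-\gamma\theta_r}.$$
*Every asymptotically optimal sequence of rules has $N_1/B\to1/(2^r-1)$ in probability.*

The population and the number of answers enter only through $\rho$. The constant is attained by the following schedule, with the rounding and the safeguard for large scores given in Appendix C:
$$N_1=\frac B{2^r-1},\qquad N_{k+1}=c_k\Bigl(\sqrt{N_k}\,e^{-Z_{N_k}^2/2}\Bigr)^{a_{r-k}}.\tag{2}$$
The factor $c_k$ gives round $k+1$ the asymptotic share $2^k/(2^r-1)$ of the budget. The expression in parentheses is asymptotically proportional to the posterior density of a tie. For two rounds, $N_2\propto e^{-Z^2/(2+\gamma)}$.

| Rule | Risk for $\gamma=1$ | Risk for $\gamma=2$ |
|---|---|---|
| one round | $0.798\,\rho B^{-1/2}$ | $0.5\,\rho B^{-1}$ |
| plug-in water-filling | $\ge c(B\log B)^{-1/2}$ | $\ge c(B\log B)^{-1}$ |
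| best two rounds | $2.76\,\rho^{3/2}B^{-3/4}$ | $6.51\,\rho^2B^{-3/2}$ |
| best three rounds | $5.69\,\rho^{7/4}B^{-7/8}$ | $27.9\,\rho^{5/2}B^{-7/4}$ |
| best oracle allocation | $9.59\,\rho^2B^{-1}$ | $101.2\,\rho^3B^{-2}$ |
| $\log_2\log B+O(1)$ rounds | $\le8\,\rho^2B^{-1}$ | $\le96\,\rho^3B^{-2}$ |

**Table 1. Leading-order risk at mean budget $B$.**

> **Takeaway.** Give each round twice the mean budget of the previous one. Within a round, fund each question according to how plausible a tie remains.

## 4 The oracle is worth $\log_2\log B$ rounds

**Theorem 2 (Rounds against the oracle).** *There are constants $c,C,B_0>0$, depending only on $f,m,\gamma$, such that:*

(i) *Oracle risk: $\mathcal E_{\rm or}(B)\sim\kappa_{\rm or}\rho^{1+\gamma}B^{-\gamma}$, where*
$$\kappa_{\rm or}=\frac{16\,\Gamma(3/4)^2}{\sqrt{2\pi}}>9.58\quad(\gamma=1),\qquad \kappa_{\rm or}=72\sqrt{3/\pi}\;\Gamma(5/6)^3>101\quad(\gamma=2).$$

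(ii) *Uniform lower bound: $\mathcal E_r(B)\ge cB^{-\gamma\theta_r}$ for all $r\ge1$ and $B\ge B_0$.*

(iii) *Beating the oracle: if $B\ge B_0$ and $r\ge\log_2\log B+C$, then $\mathcal E_r(B)\le\kappa_*\rho^{1+\gamma}B^{-\gamma}$, with $\kappa_*=8$ for $\gamma=1$ and $\kappa_*=96$ for $\gamma=2$.*

**Corollary 3 (Break-even point).** *The least $r$ with $\mathcal E_r(B)\le\mathcal E_{\rm or}(B)$ is $\log_2\log B+O(1)$.*

Indeed, by (i) and (ii), matching the oracle forces $2^{-r}\log B=O(1)$. Part (iii) gives the converse, since $\kappa_*<\kappa_{\rm or}$. The oracle can be beaten because it commits to a budget before seeing how the votes fall.

## 5 Why plugging in the margin fails

The *plug-in rule* with pilot size $n$ and water level $\lambda>0$ computes $\hat s=-\log(1-Z_n^2/(2n))$ and takes
$$N_2=\max\bigl\{n,\ \lceil\hat s^{-1}\log(\hat A\hat s/\lambda)\rceil\bigr\}.$$
Here $\hat A\in[1,m]$ is any pilot estimate of the number of rivals, and $N_2=n$ when $\hat s\in\{0,\infty\}$. A *fixed ladder* specifies all its sample sizes in advance and decides only when to stop.

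**Proposition 4 (Two suboptimal designs).** *Consider rules with $\mathbb E\tau\le B$ and $B$ large.*

(i) *Every plug-in rule has risk at least $c(B\log B)^{-\gamma/2}$, with $c>0$ independent of $n$ and $\lambda$. Every two-round rule whose pilot has at most $n_0$ votes has risk at least $c(n_0)B^{-\gamma/2}$.*

(ii) *For each fixed $r\ge2$, the best risk of an $r$-round fixed ladder, divided by $\mathcal E_r(B)$, tends to infinity.*

The bounded-pilot statement covers the three-trace pilot of [1], whatever floor or cap follows it. Enlarging the pilot barely helps the plug-in rule: on a near-tie, the pilot reports a spurious margin of order $n^{-1/2}$, and the rule trusts it.

## 6 Related work

**Vote allocation.** The water-filling schedule and plug-in allocator studied here come from [1]. Feng, Alonso and Odonnat [3] derive power laws for uniform and question-dependent budgets, and PETS [4] computes optimal allocations from question difficulties. A two-stage allocator is analyzed under a different, minimax criterion in [5]. Experiments in [6] show that a stopping rule can exceed a per-question budget oracle on part of a benchmark. Theorem 2 proves a population-level advantage and identifies the number of rounds it requires.

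**Multistage testing.** The closest classical work is by Hald and Keiding [7], on Bayes multistage tests of a scalar parameter with a smooth prior. The polynomial orders for a fixed number of stages should be credited to that line of work. To our knowledge, its stage sizes are fixed in advance. Proposition 4(ii) shows that such designs miss the optimum by an unbounded factor in our setting. Fully sequential tests of the sign of a drift were studied by Chernoff [8] and Lai [9]. Our solvable boundary uses the method of images [10].

**Limited adaptivity.** Exponents involving $2^{-r}$ and doubly logarithmic round counts are familiar from batched bandits [11, 12], and our early looks adapt their grids. The new elements here are the exact constants and schedules for adaptive batch sizes, a lower bound whose constant does not depend on $r$, the comparison with the oracle, and the failure of the plug-in rule.

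## 7 Discussion

The theory suggests three design principles for large budgets.

1. *Scale the pilot with the budget.* With two rounds, one third is optimal under both losses.
2. *Vary the batch size.* With a fixed number of rounds, deciding only whether to continue is not enough.
3. *Treat the oracle as a baseline.* Doubly logarithmically many rounds outperform it.

Each rule above is a recipe in the sense of [1], so its labeled risk can still be certified by the bounds given there.

---

# Appendix

## A Map of results and notation

Lemmas B.1 and B.2 support the upper bounds, and Lemma B.3 supports the lower bounds. Lemma B.4 solves the limiting allocation problem. Appendices C, D and E prove Theorem 1, Theorem 2 and Proposition 4.

We write $\varphi,\Phi$ for the standard normal density and distribution function, and $\ell_n$ for the loss of the leader after $n$ votes. The subscript $p$ denotes conditioning on the question. Constants may depend on $f,m,\gamma$, and in Appendix C also on $r$. Note that $\kappa_1=\int_{\mathbb R}|v|^{\gamma-1}\Phi(-|v|)\,dv$.

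## B Auxiliary results

**Lemma B.1 (Tails).** *There are $c_0,C>0$ such that, for all $\nu\le n$ and $z\ge0$,*
$$\mathbb P_p\{Z_n\le z\}\le Ce^{-c_0(\sqrt n\mu-z)_+^2},\qquad \mathbb E_p[\ell_n;Z_\nu\ge z]\le Cn^{(1-\gamma)/2}e^{-c_0(z^2+n\mu^2)},\tag{3}$$
$$\mathbb P\{Z_n\le z\}\le C(1+z)n^{-1/2},\qquad \mathbb E[\ell_n;Z_\nu\ge z]\le Cn^{-\gamma/2}e^{-c_0z^2}.\tag{4}$$

*Proof.* Let $\hat p_n$ be the empirical answer law and $V_n=2\sqrt n\,\|\sqrt{\hat p_n}-\sqrt p\|_2$. Apply Chernoff's bound to each coordinate, using $\mathrm{kl}(x\|y)\ge(\sqrt x-\sqrt y)^2$. This gives $\mathbb P_p\{V_n>w\}\le2me^{-w^2/(4m)}$.

Sorting is 1-Lipschitz, so $|Z_n-\sqrt n\mu|\le V_n$. This proves the first bound in (3).

If the leader $a$ is not modal, then $\sqrt n\mu\le\sqrt n\,d(p,a)\le V_n$, so $\ell_n\le(V_n/\sqrt n)^{\gamma-1}$. If also $Z_\nu\ge z$, then $V_\nu\ge z-\sqrt\nu\mu\ge z-V_n$. Hence $\max(V_\nu,V_n)\ge\max(z/2,\sqrt n\mu)$, which proves the second bound.

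The two largest probabilities differ by at most $\mu$, and $f$ is bounded. Thus $\mathbb P\{\mu\le t\}\le Ct$. Integrating (3) gives (4). ∎

**Tie coordinates.** For $i<j$, take a law $q$ with $q_i=q_j$ larger than every other coordinate. Set
$$p_{q,\delta}=q+\delta\sqrt{q_i/2}\,(e_i-e_j),\qquad|\delta|<\delta_q,$$
where $\delta_q>0$ is maximal such that these are laws whose two most probable answers are $i,j$. These segments partition the simplex up to a null set, and the Jacobian is constant along each one. Hence, for a probability measure $\Pi$ on ties and a constant $\rho\in(0,\infty)$,
$$\mathbb EF(p)=\rho\int\Pi(dq)\int F(p_{q,\delta})\,w_q(\delta)\,d\delta,\qquad w_q(\delta)=\frac{f(p_{q,\delta})}{f(q)}\mathbf 1\{|\delta|<\delta_q\}.\tag{5}$$
The weights are uniformly bounded and tend to $1$ as $\delta\to0$. Also $\mu(p_{q,\delta})\ge|\delta|$, with ratio tending to $1$. By dominated convergence, $\rho$ is the tie density of Definition 1.

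Given $q$, define the signed score $\zeta_n=(c_i-c_j)/\sqrt{2q_in}$ from the counts of $i$ and $j$.

**Lemma B.2 (Local limit).** *Let $\nu_1\le\dots\le\nu_k$ be deterministic and tend to infinity, with $\nu_a/\nu_b\to t_{ab}$ for $a\le b$. Let $Y$ be Gaussian with means $v\sqrt{t_{ak}}$ and covariances $\sqrt{t_{ab}}$. For a product of intervals $D$,*
$$\nu_k^{\gamma/2}\,\mathbb E[\ell_{\nu_k};(Z_{\nu_a})_a\in D]\to\rho\int_{\mathbb R}|v|^{\gamma-1}\,\mathbb P\{(|Y_a|)_a\in D,\ vY_k<0\}\,dv.$$
*If the last interval is bounded, then also*
$$\nu_k^{1/2}\,\mathbb P\{(Z_{\nu_a})_a\in D\}\to\rho\int_{\mathbb R}\mathbb P\{(|Y_a|)_a\in D\}\,dv.$$

*Proof.* Substitute $\delta=v/\sqrt{\nu_k}$ in (5) and fix $(q,v)$. At time $\nu_a$, answers $i,j$ hold the top two counts except with probability exponentially small in $\nu_a$. Consequently $Z_{\nu_a}-|\zeta_{\nu_a}|\to0$ in probability, and other answers contribute nothing to the limiting loss. The central limit theorem gives $(\zeta_{\nu_a})_a\Rightarrow Y$. Since $\mu\ge|\delta|$, (3) supplies integrable dominating functions. ∎

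Let $\mathbb P_0$ draw $q\sim\Pi$ and then i.i.d. votes from $q$. Define
$$\Lambda_n(\delta)=\Bigl(1+\frac\delta{\sqrt{2q_i}}\Bigr)^{c_i}\Bigl(1-\frac\delta{\sqrt{2q_i}}\Bigr)^{c_j},$$
$$M_n=\rho\int\Lambda_nw_q\,d\delta,\qquad R_n=\min_\pm\ \rho\int_{\pm\delta>0}|\delta|^{\gamma-1}\Lambda_nw_q\,d\delta.$$

**Lemma B.3 (Change of measure to ties).**

(a) *If $X\ge0$ is determined by a rule's history at time $N_k$, then $\mathbb EX=\mathbb E_0[XM_{N_k}]$. The rule's risk is at least $\mathbb E_0R_\tau$.*

(b) *There is a function $c(q)\in(0,1]$ with $M_n\ge c(q)/\sqrt n$ for all $n\ge1$. Hence every rule of budget $B$ satisfies*
$$\mathbb E_0\bigl[c(q)N_{k+1}/\sqrt{N_k}\bigr]\le B.\tag{6}$$

(c) *If random times $\nu$ tend to infinity in $\mathbb P_0$-probability, then for each fixed $K$,*
$$\sqrt\nu M_\nu\ge(\rho-o_P(1))\int_{-K}^Ke^{v\zeta_\nu-v^2/2}dv,\qquad \nu^{\gamma/2}R_\nu\ge(\rho-o_P(1))\int_0^Kv^{\gamma-1}e^{-v|\zeta_\nu|-v^2/2}dv.$$

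(d) *For every $\eta>0$ there are $c_\eta,n_\eta>0$ with the following property. A rule with any number of rounds and $\mathbb P_0\{\tau\le n\}\ge\eta$, where $n\ge n_\eta$, has risk at least $c_\eta n^{-\gamma/2}$.*

*Proof.* (a) The variable $\Lambda_n(\delta)$ is the likelihood ratio of $p_{q,\delta}$ to $q$. Sum over the values of the stopping time and apply (5). Any output is nonmodal on at least one half of the segment, and there its loss is at least $|\delta|^{\gamma-1}$.

(b) Since $q_i\ge1/m$, the AM–GM inequality gives
$$\Lambda_n(\delta)+\Lambda_n(-\delta)\ge2(1-m\delta^2/2)^{n/2}\ge1\qquad\text{for }|\delta|\le\min(\delta_q,m^{-1/2})/\sqrt n.$$
On the segment, $w_q\ge\min f/\max f$. Integrate to bound $M_n$, and apply (a) to $X=N_{k+1}$.

(c) Uniformly for $|v|\le K$, Taylor expansion gives
$$\log\Lambda_n(v/\sqrt n)=v\zeta_n-\frac{v^2}2\cdot\frac{c_i+c_j}{2q_in}+O(n^{-1/2}).$$
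The count ratio tends to $1$ almost surely, and $w_q(v/\sqrt n)\to1$.

(d) As a minimum of two martingales, $R_n$ is a $\mathbb P_0$-supermartingale. The risk is therefore at least $\mathbb E_0[R_n;\tau\le n]$. Since $\mathbb E_0\zeta_n^2=1$, part (c) gives $c'>0$ with $\mathbb P_0\{n^{\gamma/2}R_n\ge c'\}\ge1-\eta/2$ for large $n$. Take $c_\eta=c'\eta/2$. ∎

**Lemma B.4 (The limiting allocation problem).** *Let $U_1,\dots,U_r$ be positive random variables. Suppose each $\xi_k$ is standard normal and independent of $(U_1,\xi_1,\dots,\xi_{k-1},U_k)$. For $\rho>0$, put*
$$\mathsf C=\mathbb EU_1+\rho\sum_{k<r}\mathbb E\frac{U_{k+1}}{\sqrt{U_k}\,\varphi(\xi_k)},\qquad \mathsf D=\rho\kappa_1\mathbb EU_r^{-\gamma/2}.$$
*If $\mathsf C<\infty$, then $\mathsf D\ge\kappa_r\rho^{1+\gamma\theta_{r-1}}\mathsf C^{-\gamma\theta_r}$. Equality forces $U_1=\mathsf C/(2^r-1)$. For each $\mathsf C$, equality is attained with $U_{k+1}=c_k(\sqrt{U_k}\varphi(\xi_k))^{a_{r-k}}$ for suitable constants $c_k$. The terms of $\mathsf C$ are then in the ratio $1:2:\dots:2^{r-1}$.*

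*Proof.* The case $r=1$ is Jensen's inequality. For $r\ge2$, write $e=\gamma\theta_{r-1}$ and $a=a_{r-1}$.

*Step 1: Condition on the first round.* Given $(U_1,\xi_1)=(u,z)$, let $\mathsf C',\mathsf D'$ be the two functionals for the remaining $r-1$ rounds, with $\rho$ replaced by $\rho'=\sqrt u\varphi(z)$. Then
$$\mathsf C=\mathbb E[U_1+y(U_1)],\qquad y(u)=\frac\rho{\sqrt u}\int\mathsf C'dz,\qquad \mathsf D=\mathbb E\Bigl[\frac\rho{\sqrt{U_1}}\int\mathsf D'dz\Bigr].$$
By induction, $\mathsf D'\ge\kappa_{r-1}(\rho')^{a(1+e)}(\mathsf C')^{-e}$.

*Step 2: Allocate across scores.* Let $I=\int\varphi^a=(2\pi)^{(1-a)/2}a^{-1/2}$. Hölder's inequality gives
$$\int\varphi^{a(1+e)}(\mathsf C')^{-e}dz\ge I^{1+e}\Bigl(\int\mathsf C'dz\Bigr)^{-e},$$
with equality when $\mathsf C'\propto\varphi^a$. Therefore
$$\mathsf D\ge\kappa_{r-1}(\rho I)^{1+e}\,\mathbb E\bigl[U_1^{-\gamma2^{-r}}y(U_1)^{-e}\bigr].$$

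*Step 3: Split the budget.* The function $u^{-\gamma2^{-r}}y^{-e}$ is strictly convex. Subject to $\mathbb E[U_1+y]=\mathsf C$, its mean is uniquely minimized by the constants $U_1=\mathsf C/(2^r-1)$ and $y=\mathsf C\theta_{r-1}/\theta_r$. Substitution gives (1). The budget shares follow by induction.

*Step 4: Identify the optimizer.* At equality, $\mathsf D'/\mathsf C'=\mathsf D/y$ for every $z$. Thus $\gamma\theta_{r-1}\mathsf D'/\mathsf C'=\gamma\theta_r\mathsf D/\mathsf C$, so this multiplier is the same in every subproblem. With $j$ rounds left, it equals $\gamma\theta_j\kappa_j\bigl((\rho')^{a_j}/\mathsf C'\bigr)^{1+\gamma\theta_j}$. The subproblem's first batch, $\mathsf C'/(2^j-1)$, is therefore a constant times $(\rho')^{a_j}$. ∎

## C A fixed number of rounds (Theorem 1)

Set $n_k=B^{2\theta_k}$, so that $n_1=B$ and $n_{k+1}=B\sqrt{n_k}$.

### C.1 Lower bound

Take rules of budget $B\to\infty$ with risk $O(n_r^{-\gamma/2})$. Other subsequences satisfy the lower bound trivially. Put $U_k=N_k/n_k$.

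*Step 1: Tightness under $\mathbb P_0$.* We have $\mathbb EU_1\le1$. By (6), each $U_{k+1}/\sqrt{U_k}$ is bounded in probability, and hence so is each $U_k$.

If $\mathbb P_0\{U_r\le x\}\ge\eta$ along a subsequence, Lemma B.3(d) makes the risk at least $c_\eta(xn_r)^{-\gamma/2}$. This is impossible for small $x$, so $1/U_r$ is bounded in probability. Working backward through the ratios $U_{k+1}/\sqrt{U_k}$, every $1/U_k$ is bounded in probability.

*Step 2: Independent scores.* Step 1 implies $N_1\to\infty$ and $N_k/N_{k-1}\to\infty$ in probability. Apply the Berry–Esseen theorem to each new batch, conditionally on $q$ and the past. The earlier votes contribute $\sqrt{N_{k-1}/N_k}\,\zeta_{N_{k-1}}=o_P(1)$ to $\zeta_{N_k}$, by induction. Along a subsequence, $(U_k,\zeta_{N_k})_{k\le r}$ therefore converges in law to variables $(U_k,\xi_k)_{k\le r}$ as in Lemma B.4.

*Step 3: Pass to the limit.* By Lemma B.3(a),
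$$B\ge\mathbb EN_1+\sum_{k<r}\mathbb E_0[(N_{k+1}-N_k)M_{N_k}].$$
Apply Lemma B.3(c) and Fatou's lemma, and then let $K\to\infty$. Since $\int e^{vz-v^2/2}dv=1/\varphi(z)$, the limit has $\mathsf C\le1$.

Similarly, $\mathbb Ee^{-v|\xi_r|-v^2/2}=2\Phi(-v)$ gives $\liminf n_r^{\gamma/2}\cdot\text{risk}\ge\mathsf D$. Lemma B.4 proves the lower bound. Its equality case proves the claim about $N_1$, once the matching upper bound is established.

### C.2 Upper bound

Write the optimizer of Lemma B.4 with $\mathsf C=1$ as $U_k=\psi_k(\xi_1,\dots,\xi_{k-1})$. Each $\psi_k$ is a constant times $\exp(-\sum_{i<k}b_{ik}z_i^2)$ with $b_{ik}>0$.

*Step 1: The rule.* Fix an integer $H\ge2$ and let $\alpha=c_0/(4\gamma)$. Let $\tilde Z_i$ be $Z_{N_i}$ rounded down to a multiple of $H^{-2}$. Put $H_k=\lceil\max_{i\le k}Z_{N_i}\rceil$, with $H_0=N_0=0$. Take $N_{k+1}=\max\{N_k,\lceil n_{k+1}u_{k+1}\rceil\}$, where
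$$u_{k+1}=\begin{cases}\psi_{k+1}(\tilde Z_1,\dots,\tilde Z_k)+e^{-\alpha H^2},&H_k\le H,\\ e^{-\alpha H_k^2},&H_k>H.\end{cases}$$
Output the final leader.

*Step 2: Large scores.* On $\{H_k=l\}$ with $l>H$, the vector $(N_1,\dots,N_{k+1})$ takes at most $Cl^{3r}$ values. Moreover,
$$N_k\ge n_ke^{-\alpha l^2},\qquad Z_{N_k}\le l,\qquad N_{k+1}-N_k\le n_{k+1}e^{-\alpha l^2}.$$
A union bound over those values and (4) give
$$\mathbb E[N_{k+1}-N_k;H_k=l]\le CBl^{3r+1}e^{-\alpha l^2/2}.$$
On $\{H_{r-1}=l\}$, we have $N_r\ge n_re^{-\alpha l^2}$, and some earlier score is at least $l/2$. By (4), this event contributes at most $Cn_r^{-\gamma/2}l^{3r}e^{-c_0l^2/8}$ to the risk.

Summed over $l>H$, both contributions are fractions of their respective scales $B$ and $n_r^{-\gamma/2}$ that vanish as $H\to\infty$, uniformly in $B$.

*Step 3: Bounded scores.* The event $\{H_k\le H\}$ splits into finitely many boxes of scores. On each box the sample sizes are deterministic, and their successive ratios tend to infinity. By Lemma B.2,
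$$\frac{\mathbb E[N_{k+1}-N_k;H_k\le H]}B\to\rho\,\mathbb E\Bigl[\frac{u_{k+1}}{\sqrt{u_k}\varphi(\xi_k)};\max_{i\le k}|\xi_i|\le H\Bigr],$$
$$n_r^{\gamma/2}\,\mathbb E[\ell_{N_r};H_{r-1}\le H]\to\rho\kappa_1\mathbb E\Bigl[u_r^{-\gamma/2};\max_{i<r}|\xi_i|\le H\Bigr].$$
On the right, the $u_k$ are evaluated at the scores $|\xi_i|$.

Rounding changes each $\psi_k$ by a factor $1+O(1/H)$. Adding $e^{-\alpha H^2}$ lowers the limiting risk and raises the limiting cost by $O(He^{-\alpha H^2/2})$. The normalized cost and risk are thus at most $1+o_H(1)$ and $\mathsf D+o_H(1)$. Rescale $B$ to meet the budget, and let $H\to\infty$. ∎

## D The oracle and the break-even point (Theorem 2)

### D.1 The oracle's risk

*Step 1: The limiting problem.* For $v>0$, minimize $v^{\gamma-1}\Phi(-v\sqrt u)+u$ over $u\ge0$. The objective is convex in $x=v\sqrt u$, and its minimizer $u^*(v)$ satisfies $v^{\gamma+1}=2x/\varphi(x)$. Integration by parts gives
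$$\int_0^\infty u^*dv=J,\qquad\int_0^\infty v^{\gamma-1}\Phi(-x)\,dv=\frac J\gamma,\qquad J=\int_0^\infty(2x)^{\frac\gamma{\gamma+1}}\varphi(x)^{\frac1{\gamma+1}}dx.$$
Evaluating this Gamma integral shows that $(2J)^{\gamma+1}/\gamma=\kappa_{\rm or}$.

*Step 2: Lower bound.* Put $\eta=2\rho J/B$ and $p=p_{q,\eta v}$, with $q$ and $v\ne0$ fixed. For any budgets $b=b(\eta)$,
$$\liminf_{\eta\to0}\ \bigl(\eta^{1-\gamma}\mathbb E_p\ell_b+\eta^2b\bigr)\ge\min_{u\ge0}\bigl\{|v|^{\gamma-1}\Phi(-|v|\sqrt u)+u\bigr\}.$$
To see this, pass to a subsequence on which $\eta^2b$ converges in $[0,\infty]$. An infinite limit is trivial. If the limit is finite and $b\to\infty$, use the central limit theorem. If $b$ stays bounded, symmetry at $q$ makes the leader nonmodal with probability at least $1/2-o(1)$.

By (5) and Fatou's lemma, every oracle allocation satisfies
$$\text{risk}+\eta^{\gamma+1}B\ge\bigl(2\rho J(1+1/\gamma)-o(1)\bigr)\eta^\gamma.$$
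Its risk is therefore at least $(2\rho J/\gamma-o(1))\eta^\gamma$, as claimed.

*Step 3: Upper bound.* For $\varepsilon>0$, use
$$b(p)=\bigl\lceil\eta^{-2}\bigl(u^*(\mu/\eta)+\varepsilon(1+\mu/\eta)^{-3/2}\bigr)\bigr\rceil.$$
The function $u^*$ is bounded and is $O(v^{-2}\log v)$ at infinity. The added term makes (3) an integrable bound on the rescaled loss. Dominated convergence in (5) gives cost $(1+O(\varepsilon)+o(1))B$ and risk at most $(2\rho J/\gamma+o(1))\eta^\gamma$. Rescale $B$ and let $\varepsilon\to0$. ∎

### D.2 The uniform lower bound

Choose $c_1\in(0,1]$ such that $A=\{c(q)\ge c_1\}$ has $\Pi(A)\ge1/2$. Put $X_0=N_1$ and $X_k=N_{k+1}/\sqrt{N_k}$. With weights $\omega_k=2^k/(2^r-1)$, the intermediate sample sizes cancel:
$$\tau^{1/(2\theta_r)}=\prod_{k=0}^{r-1}X_k^{\omega_k}\le\sum_{k=0}^{r-1}\omega_kX_k.$$
By (6), $\mathbb E_0[\tau^{1/(2\theta_r)};A]\le B/c_1$. Markov's inequality gives $\mathbb P_0\{\tau\le(4B/c_1)^{2\theta_r}\}\ge1/4$. Now apply Lemma B.3(d). No constant depends on $r$. ∎

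### D.3 Beating the oracle

*Step 1: A solvable boundary.* Under $\mathbf Q_v$, let $Y$ be Brownian motion with drift $v$. Put $\mathbf Q=\int_{\mathbb R}\mathbf Q_v\,dv$, and write $\mathbf Q[\cdot]$ for integration against it. Define $G(z)=(1+z^2)e^{z^2/2}$ and
$$h(t,y)=t^{3/2}G(y/\sqrt t)=\frac1{\sqrt{2\pi}}\int_{\mathbb R}x^2e^{(xy-x^2/2)/t}dx.$$
Let $\sigma=\inf\{t>0:h(t,Y_t)\ge1\}$. The law of the iterated logarithm gives $h(t,Y_t)\to0$ as $t\downarrow0$, and $h(1,Y_1)>1$ almost surely. So $0<\sigma<1$.

Given $Y_t$, the process $uY_{1/u}$ for $u\ge1/t$ is a driftless Brownian motion. Hence $h(1/u,Y_{1/u})$ is a continuous positive martingale tending to zero. It reaches $1$ with probability $\min\{1,h(t,Y_t)\}$. Since $Y_t/t$ has Lebesgue distribution under $\mathbf Q$,
$$\mathbf Q\{\sigma>t\}=\frac2{\sqrt t}\int_0^\infty\bigl(1-t^{3/2}G(z)\bigr)_+dz.\tag{7}$$

*Step 2: Its cost and risk.* Integrating (7) and applying Hölder's inequality,
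$$C_*:=\mathbf Q[\sigma]=3\int_0^\infty G^{-1/3}dz\le3\Bigl(\int_0^\infty\frac{dz}{1+z^2}\Bigr)^{1/3}\Bigl(\int_0^\infty e^{-z^2/4}dz\Bigr)^{2/3}=3(\pi^2/2)^{1/3}<5.11.$$
Since $\int_0^zG=ze^{z^2/2}$, (7) also gives the law of the terminal score:
$$S(z):=\mathbf Q\{|Y_\sigma|/\sqrt\sigma<z\}=\mathbf Q\{\sigma>G(z)^{-2/3}\}=2z^3(1+z^2)^{-2/3}e^{z^2/6}.$$
By Girsanov's formula, given the stopped path, $v$ is $N(Y_\sigma/\sigma,1/\sigma)$. Put $E_*=\mathbf Q[|v|^{\gamma-1};vY_\sigma<0]$.

For $\gamma=1$,
$$E_*=\int_0^\infty\Phi(-z)\,dS=\int_0^\infty\varphi S\,dz\le\sqrt{\frac2\pi}\int_0^\infty z^{5/3}e^{-z^2/3}dz=\frac{3^{4/3}\Gamma(4/3)}{\sqrt{2\pi}}<1.55.$$

For $\gamma=2$, we have $E_*=\int_0^\infty G^{1/3}(\varphi-z\Phi(-z))\,dS$. Use the Mills-ratio bound $\varphi-z\Phi(-z)\le\varphi/(1+z^2)$ and the inequality $S'\le(3/z+z/3)S$. They give
$$E_*\le\sqrt{\frac2\pi}\int_0^\infty\frac{3z^2+z^4/3}{(1+z^2)^{4/3}}e^{-z^2/6}dz\le\sqrt3\,\bigl(9\cdot4^{-4/3}+3^{-1/3}\bigr)<3.66.$$
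Here the fraction is at most $9\cdot4^{-4/3}+z^{4/3}/3$, and the $4/3$-moment of $|N(0,3)|$ is at most $3^{2/3}$.

In both cases, $E_*C_*^\gamma<\kappa_*$.

*Step 3: Finitely many looks.* Let $\sigma_K$ be the first time in $\{1/K,2/K,\dots,1\}$ at which $h\ge1$. Brownian motion crosses a smooth boundary immediately after hitting it, so $\sigma_K\to\sigma$ almost surely. We claim
$$\mathbf Q[\sigma_K-1/K]\to C_*,\qquad\mathbf Q[|v|^{\gamma-1};vY_{\sigma_K}<0]\to E_*.\tag{8}$$

For $t\ge1/K$, the event $\sigma_K>t$ requires $h<1$ at the last grid point before or at $t$, which lies in $[t/2,t]$. For fixed $t$, this bounds $\mathbf Q_v\{\sigma_K>t\}$ by a Gaussian tail in $v$. It also gives $\mathbf Q\{\sigma_K>t\}\le C\sqrt{\log(2/t)/t}$. Dominated convergence, first in $v$ and then in $t$, proves the first limit.

For $v>0$, a wrong stop on any grid requires the path to hit the negative boundary by time $1$. This happens no earlier than $\sigma$, so Girsanov's formula bounds its probability by $\mathbf Q_0[e^{-v^2\sigma/2}]$. The integral of this bound against $v^{\gamma-1}dv$ is $C\,\mathbf Q_0[\sigma^{-\gamma/2}]$. It is finite because
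$$\mathbf Q_0\{\sigma\le t\}\le\mathbf Q_0[h(t,Y_t)^{5/6}]=Ct^{5/4}.$$
Symmetry and dominated convergence prove the second limit.

*Step 4: The voting rule.* Fix $K\ge21$ and a large horizon $T$. Put
$$t_j=K^{-(2^j+j+2)/3},\qquad z_j=\sqrt{(\gamma/c_0)\log(1/t_j)},$$
so that $t_0=1/K$. Let $j_*$ be the least $j$ with $Tt_j\le1$. Since $t_j\le e^{-2^j}$, we have $j_*\le\lceil\log_2\log T\rceil$. The rule has two phases and outputs the leader when it stops.

- *Early looks* occur at $\lceil Tt_j\rceil$ for $j=j_*,\dots,1$. Stop if the score is at least $z_j$.
- *Late looks* occur at $\lceil Ti/K\rceil$ for $i=1,\dots,K$. Stop if the score $Z$ satisfies $(i/K)^{3/2}G(Z)\ge1$. This always holds at $i=K$.

By (4), early stops contribute risk at most $CT^{-\gamma/2}\sum_{j\ge1}t_j^{\gamma/2}=o_K(1)T^{-\gamma/2}$.

Next, $t_j/\sqrt{t_{j+1}}=K^{-(j+1)/6}$. By (4), the expected number of votes through the first late look is at most
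$$1+C\sum_{j<j_*}\frac{Tt_j(1+z_{j+1})}{\sqrt{Tt_{j+1}}}\le1+C\sqrt{T\log K}\sum_{j\ge0}2^{j/2}K^{-(j+1)/6}=1+o_K(1)\sqrt T.$$

Bound the remaining cost and risk by ignoring early stops. Lemma B.2 and (8) then give
$$\limsup_{T\to\infty}\frac{\mathbb E\tau}{\sqrt T}\le\rho C_*+o_K(1),\qquad\limsup_{T\to\infty}T^{\gamma/2}\cdot\text{risk}\le\rho E_*+o_K(1).$$
Choose $\varepsilon>0$ with $(E_*+\varepsilon)(C_*+\varepsilon)^\gamma<\kappa_*$, fix $K$ large enough, and set $\sqrt T=B/(\rho(C_*+\varepsilon))$. For large $B$, the rule meets the budget and has the claimed risk. It uses at most $K+j_*\le\log_2\log B+O(1)$ rounds. ∎

## E Plug-in rules and fixed ladders (Proposition 4)

*Part (i), Step 1: Bounded pilots.* If $N_1\le n_0$, then (6) gives $\mathbb E_0[c(q)\tau]\le B\sqrt{n_0}$. Thus $\mathbb P_0\{\tau\le CB\}\ge1/4$ for some $C=C(n_0)$, and Lemma B.3(d) applies. For the plug-in rule, we may now assume that $n$ exceeds a large constant.

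*Step 2: The budget limits the water level.* Let $L=\max\{1,\log(m/\lambda)\}$. We show that $nL\le CB\log B$. If $L\le2\log(2mn^2)$, this follows from $n\le B$.

Otherwise, consider pilots with $c_{(1)}-c_{(2)}\in\{1,2\}$. There are at least $cn^{m-2}$ such count vectors. Each has probability at least $cn^{1-m}$, because $f$ is bounded below and the uniform population makes all count vectors equally likely. On these pilots, $1/(2n^2)\le\hat s\le C/n^2$, so
$$N_2\ge cn^2\bigl(L-\log(2mn^2)\bigr)\ge cn^2L/2.$$
Taking expectations gives $B\ge c'nL$.

*Step 3: Ties receive too few votes.* By the central limit theorem, $\mathbb P_0\{Z_n\ge1\}\ge1/4$. On that event $\hat s\ge1/(2n)$, so
$$N_2\le\max\{n,L/\hat s+2\}\le4nL\le CB\log B.$$
Lemma B.3(d) completes the proof.

*Part (ii).* Suppose fixed ladders had risk $O(B^{-\gamma\theta_r})$ along a sequence of budgets. Appendix C.1 gives $N_2/N_1\to\infty$ in $\mathbb P_0$-probability. With probability tending to one, $N_1$ and $N_2$ therefore equal their prescribed values, so the limits $U_1,U_2$ are positive constants. Then
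$$\mathsf C\ge\rho\,U_2U_1^{-1/2}\,\mathbb E[1/\varphi(\xi_1)]=\infty,$$
which contradicts $\mathsf C\le1$. ∎

## F Scope

The results are asymptotic in $B$, with the population and the number of answers fixed, and cost is counted in votes. We make no claim about single-digit budgets and report no experiments. Populations without a positive finite tie density can have other exponents. For calibrated generators, the labeled excess error inherits the rates for $\gamma=2$, while the stated constants refer to the gap loss.
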